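# From Approximate to Pure Differential Privacy: The Optimal Tradeoff in the Large-Composition Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the smallest worst-case $\ell_p$ error with which any $(\varepsilon,\delta)$-differentially private mechanism can answer $n$ queries, up to factors $1+o(1)$ in the error and in $\varepsilon$ as $n\to\infty$. The queries have a fixed dimension and a symmetric convex sensitivity set. The parameter $\varepsilon$ may range from a constant to a constant times $n$, and $\delta$ may tend to zero at any rate or equal zero. The answer is a single-letter game. One player chooses a noise $Z$. The other chooses a shift $A$ to maximize the entropy of $Z+A$, using at most $\frac1n\log\frac1\delta$ nats of information about $Z$. The construction rests on a Plünnecke-type inequality for Rényi entropy, which shows in every dimension that optimal Rényi privacy equals a minimax Rényi capacity up to explicit error terms. For scalar queries with fixed $\varepsilon$ and exponentially small $\delta$, we obtain the exact leading constant and find a phase transition. For root-mean-square error, $\delta=c^n$ improves the leading constant of pure privacy if and only if $c>0.7430\ldots$. For maximum error, the threshold is $c=\sqrt e/2$.

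## 1 Introduction

Differential privacy limits what an output can reveal about a small change in the input. Suppose that $n$ queries have answers $x_1,\dots,x_n\in\mathbb R^d$, and that one individual can change each answer by any vector in a set $B$. A randomized map $M$ on $(\mathbb R^d)^n$ is $(\varepsilon,\delta)$-differentially private (DP) [1] if
$$
\Pr[M(x)\in F]\le e^\varepsilon\Pr[M(x')\in F]+\delta
$$
for all Borel sets $F$ and all $x-x'\in B^n$. Fix a norm $|\cdot|$ on $\mathbb R^d$ and $p\in[1,\infty]$. Let $\|z\|_p=(\frac1n\sum_i|z_i|^p)^{1/p}$, with the maximum when $p=\infty$. The best possible error is
$$
\mathrm{err}_p(n,\varepsilon,\delta):=\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \sup_{x\in(\mathbb R^d)^n}\mathbb E\|M(x)-x\|_p. \tag{1}
$$

Alghamdi et al. [2] asked which mechanism is best when $n$ is large. They considered one channel applied independently to every query. Its privacy loss per query converges to a Kullback–Leibler divergence, and their cactus mechanisms approach the smallest worst-case value of that divergence. This leaves out mechanisms whose noise is dependent across queries. It also describes only the regime in which $\varepsilon$ grows linearly in $n$ and $\log(1/\delta)=o(n)$.

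We remove both restrictions. Informally, the least $\varepsilon$ compatible with error $\sigma$ is given by
$$
\frac{\varepsilon}{n}\ \approx\ \inf_{\|Z\|_{L^p}\le\sigma}\ \ \sup_{\substack{A\in B\\ I(A;Z)\le\frac1n\log\frac1\delta}}\big[h(Z+A)-h(Z)\big], \tag{2}
$$
where $Z$ and $A$ are random vectors in $\mathbb R^d$. Thus $\log(1/\delta)$ is the amount of information about the noise that an adversary may use when choosing the neighboring input.

The paper has four results.

1. In every dimension and for every order $\alpha>1$, optimal Rényi privacy equals a minimax Rényi capacity, up to dimension-free error terms (Theorem 1).
2. Formula (2) holds uniformly for $\Omega(1)\le\varepsilon\le O(n)$ as $n\to\infty$ and $\delta\to0$, with $d$ fixed (Theorem 2). The lower bound covers all mechanisms. The upper bound holds even for adaptively chosen queries.
3. For scalar queries with $\delta=e^{-nR}$, $R>0$ fixed, and $\Omega(1)\le\varepsilon=o(n)$, the error is $(\kappa_p(R)+o(1))\,n/\varepsilon$ for a constant given by a one-dimensional variational problem (Theorem 3).
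4. We find the exact value of $R$ at which $\kappa_p(R)$ reaches its pure-privacy value, and we evaluate $\kappa_\infty(R)$ for every $R$ (Theorem 4).

### 1.1 Related Work

The approach of [2] has been extended to small sensitivity [3], to vector queries [4], and to Rényi divergences [5]. These works use independent noise across compositions. Dong, Su and Zhang [6] and Wei, Bienstock and Polychroniadou [7] prove forms of asymptotic optimality of Gaussian noise for Euclidean sensitivity, with the privacy parameters held fixed.

For scalar queries and $\varepsilon\le1$, the order of magnitude of (1) is known. Steinke and Ullman [8] proved the lower bound that interpolates between pure and approximate privacy. Dagan and Kur [9] and Ghazi, Kumar and Manurangsi [10] matched it for maximum error. At $\delta=0$ the optimal order is attained by the $K$-norm mechanism of Hardt and Talwar [11]. These results give $\Theta(n/\varepsilon)$ for every $\delta=e^{-\Theta(n)}$, so they do not determine where approximate privacy stops helping.

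Privacy is known to bound the capacity of a channel, while a channel of small capacity need not be private [12]. Theorem 1 shows that the two optimization problems nevertheless have nearly the same value. Its key step, Lemma 3, is a counterpart for Rényi orders in $(0,1)$ of Petridis's sumset lemma [13] (order $0$) and the Kaimanovich–Vershik inequality [14] (order $1$). The idea of passing to a minimizer of the growth ratio is Petridis's. Without its information constraint, the inner supremum in (2) is the functional that Lau and Nair [15] used to characterize magnification ratios. Nair, Namayandeh and Zhu [16] prove a Plünnecke inequality for that unconstrained functional. Our reduction to additive noise is the averaging argument of [2].

### 1.2 Notation

Logarithms are natural. We write $H$, $h$ and $I$ for entropy, differential entropy and mutual information, and $T_aP$ for the translate of $P$ by $a$. For a random vector, $\|Z\|_{L^p}$ is the $L^p$ norm of $|Z|$.

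The Rényi divergence of order $\alpha\in(1,\infty]$ is $D_\alpha$, and we always put $\lambda=1/(\alpha-1)\in[0,\infty)$. A mechanism is $(\alpha,\varepsilon)$-RDP if its output laws at neighboring inputs have $D_\alpha\le\varepsilon$. We use the following standard facts [17]. The divergence $D_\alpha$ is nondecreasing in $\alpha$, jointly quasi-convex, and weakly lower semicontinuous, and
$$
D(\nu\|Q)\le(1+\lambda)D(\nu\|P)+D_\alpha(P\|Q). \tag{3}
$$
Also, $(\alpha,\varepsilon)$-RDP implies $(\varepsilon+\lambda\log\frac1\delta,\delta)$-DP [18]. Throughout, $0\cdot\infty=0$.

## 2 Optimal Rényi Privacy and Rényi Capacity

We first treat a single release in a space of any dimension. Section 3 applies this construction to all $n$ queries at once.

### 2.1 Assumptions and Definitions

**Assumption 1.** The sensitivity set $B$ is compact, convex and symmetric, has nonempty interior, and lies in the unit ball of the error norm.

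The last condition only fixes the unit of error.

**Definition 1.** A *shift* of a random vector $Z$ is a random vector $A$, jointly distributed with $Z$, that takes finitely many values, all in $B$. Its *gain* is
$$
G(A):=I(A;Z+A)-I(A;Z)=H(A|Z)-H(A|Z+A).
$$
For $R\in[0,\infty]$ and $\lambda\ge0$, define
$$
\Phi_R(Z):=\sup_{A:\ I(A;Z)\le R}G(A),\qquad \Psi_\lambda(Z):=\sup_A\big[G(A)-\lambda I(A;Z)\big].
$$
A superscript, as in $\Phi_R^{\mathcal A}$, indicates that $B$ is replaced by another set $\mathcal A$.

The gain equals $h(Z+A)-h(Z)$ when $h(Z)$ is finite, and $H(Z+A)-H(Z)$ when $Z$ has finite support. Independent shifts have nonnegative gain, so $\Phi_R,\Psi_\lambda\ge0$.

If $W(a|z)$ is the conditional law of $A$, then
$$
G(A)=\max_V\mathbb E\log\frac{V(A|Z+A)}{W(A|Z)},\qquad I(A;Z)=\min_\pi\mathbb E\log\frac{W(A|Z)}{\pi(A)}. \tag{4}
$$
Here $V$ ranges over sub-probability kernels and $\pi$ over probability mass functions (pmfs). Hence $G$ is concave in $W$ and $I$ is convex in $W$, so $\Phi_R$ is concave and nondecreasing in $R$. If $R>0$ and $\Phi_R(Z)<\infty$, a supergradient $\lambda\ge0$ at $R$ gives
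$$
\Psi_\lambda(Z)+\lambda R=\Phi_R(Z). \tag{5}
$$
For $R=\infty$ we take $\lambda=0$.

### 2.2 From Capacity to Privacy

Let $\|\cdot\|$ be the error norm. The least Rényi capacity [19] that noise of radius $t$ can enforce is
$$
C_\alpha(t):=\inf_{P:\ P(\|z\|\le t)=1}\ \inf_Q\ \sup_{a\in B}D_\alpha(T_aP\|Q).
$$
Privacy requires $Q=P$, whereas here $Q$ is any probability measure. The next theorem shows that this freedom is worth little.

**Theorem 1.** *Let $B$ satisfy Assumption 1 in any finite-dimensional normed space. Let $\alpha\in(1,\infty]$ and $t>0$.*

*(a) $C_\alpha(t)=\inf\{\Psi_\lambda(Z):\|Z\|\le t\text{ a.s.}\}$.*

*(b) For every $\theta>0$ there is an additive $(\alpha,C_\alpha(t)+\theta)$-RDP mechanism whose noise satisfies $\Pr[\|Z\|>t+x]\le e^{-\theta x}$ for all $x\ge0$.*

*(c) Suppose an $(\alpha,\varepsilon)$-RDP mechanism has bounded expected error, and at each input its error exceeds $t$ with probability at most $\beta<1$. Then for every $\Delta>0$,*
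$$
(1-\beta)\,C_\alpha(t+\Delta)\le\varepsilon+\frac{160\sqrt\beta}{(1+\Delta)^2}.
$$

*Proof sketch.* Fix a prior on the shifts. Start from an optimal noise law $u_0$, and let $u_{\ell+1}$ be the law that best approximates the shifts of $u_\ell$. Our Plünnecke-type inequality shows that no step of this chain costs more than the first. A geometric mixture of the $u_\ell$ is therefore private on average over the prior. A separation argument then removes the prior. Appendix A has the details. ∎

## 3 The Optimal Tradeoff under Composition

The single-letter error at privacy rate $\rho>0$ and exponent $R$ is
$$
S_p(\rho,R):=\inf\{\|Z\|_{L^p}:\ Z\in\mathbb R^d,\ \Phi_R(Z)\le\rho\}.
$$
Our main result is the precise form of (2).

**Theorem 2.** *Fix $d$, a norm on $\mathbb R^d$, a set $B$ satisfying Assumption 1, $p\in[1,\infty]$ and $\eta\in(0,1)$. There are $n_0$ and $\delta_0>0$ such that for all $n\ge n_0$, $0\le\delta\le\delta_0$ and $\eta\le\varepsilon\le n/\eta$, with $R=\frac1n\log\frac1\delta$,*
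$$
(1-\eta)\,S_p\Big((1+\eta)\frac\varepsilon n,R\Big)\ \le\ \mathrm{err}_p(n,\varepsilon,\delta)\ \le\ (1+\eta)\,S_p\Big((1-\eta)\frac\varepsilon n,R\Big).
$$
*The upper bound is attained by a mechanism that rounds each answer and adds exchangeable noise drawn in advance. This mechanism remains $(\varepsilon,\delta)$-DP when each query may depend on the earlier outputs.*

*Proof sketch.* For the upper bound, choose the Rényi order by (5) and apply the construction behind Theorem 1 to independent copies of a near-optimal $Z$. For the lower bound, shift the noise one coordinate at a time, using a near-optimal shift for its conditional law given the past. With a stopping rule, this inflates the probability of any event by much less than $1/\delta$. Privacy then bounds the total gain by about $\varepsilon$. See Appendix B. ∎

**Remark 1.** The mechanism's error has an exponential tail on a scale $o(S_p)$. Theorem 2 therefore also holds with $(\mathbb E\|\cdot\|_p^m)^{1/m}$ in (1), for any fixed $m\ge1$. The proof does not supply an efficient sampler.

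**Remark 2.** For $B=[-1,1]$ and $p=2$, Gaussian $Z$ of variance $\sigma^2$ has $\Phi_R(Z)\le\log(1+1/\sigma)$ for every $R$, by the maximum-entropy bound. The optimal rate of [2] is at least $(3-o(1))\log(1/\sigma)$ as $\sigma\to0$. Indeed, any noise with second moment $\sigma^2$ gives mass $O(K\sigma^3)$ to some interval of length $2K\sigma$ in $[\frac12,1]$. Its translate to the center of that interval gives the interval mass at least $1-K^{-2}$. Data processing with $K$ large gives the claim.

## 4 Explicit Constants for Scalar Queries

Now let $d=1$ and $B=[-1,1]$. For $v\in[-1,1]$, put
$$
\iota(v):=\tfrac{1+v}2\log(1+v)+\tfrac{1-v}2\log(1-v).
$$
Let $\mathcal V$ be the set of functions $v:\mathbb R\to[-1,1]$ with a bounded, uniformly continuous derivative. Define
$$
J_R(X):=\sup\{\mathbb Ev'(X):v\in\mathcal V,\ \mathbb E\iota(v(X))\le R\},\qquad
\kappa_p(R):=\inf\{\|X\|_{L^p}:J_R(X)\le1\}.
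$$

**Theorem 3.** *Fix $p\in[1,\infty]$ and $R\in(0,\infty]$. If $\varepsilon$ is bounded away from zero and $\varepsilon=o(n)$, then*
$$
\mathrm{err}_p(n,\varepsilon,e^{-nR})=(\kappa_p(R)+o(1))\,\frac n\varepsilon.
$$

*Proof.* See Appendix C. ∎

For $x\in[-1,1]$, let $w_p(x)=x(p+1-|x|^p)/p$ and $w_\infty(x)=x$. Define
$$
R_p:=\int_0^1\iota(w_p(x))\,dx.
$$

**Theorem 4.** *If $R\ge R_p$, then $\kappa_p(R)=(p+1)^{-1/p}$, read as $1$ when $p=\infty$. If $0<R<R_p$, then $\kappa_p(R)$ is strictly smaller. Moreover, for every $R>0$,*
$$
\kappa_\infty(R)=\inf_{b\ge0}\ (1+bR)\int_0^1\frac{dv}{1+b\,\iota(v)}. \tag{6}
$$

*Proof.* See Appendix D. ∎

Elementary integration gives the following values. Taking $\delta=c^n$, with $c<1$ fixed, lowers the leading constant exactly when $c>e^{-R_p}$.

| Error | Pure-DP constant | $R_p$ | $e^{-R_p}$ |
|---|---|---|---|
| Root-mean-square | $1/\sqrt3$ | $\log2+\frac{27}{16}\log3-\frac94$ | $0.7430\ldots$ |
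| Maximum | $1$ | $\log2-\frac12$ | $0.8243\ldots$ |

## Appendix A. Proof of Theorem 1: From Capacity to Privacy

For a cubic lattice $\Lambda$, let $[z]$ denote rounding to $\Lambda$ with half-open cells, so that $[z+a]=[z]+a$ for $a\in\Lambda$. A shift of $[Z]$ with values in $B\cap\Lambda$ defines a shift of $Z$ with the same mutual information. By data processing, its gain is no smaller. Hence
$$
\Phi_R^{B\cap\Lambda}([Z])\le\Phi_R(Z),\qquad\Psi_\lambda^{B\cap\Lambda}([Z])\le\Psi_\lambda(Z). \tag{7}
$$

### A.1 Auxiliary Lemmas

The first lemma reduces lower bounds to additive mechanisms.

**Lemma 1.** *Let $M$ have bounded expected error. There is an additive mechanism with the same DP and RDP guarantees whose noise satisfies $\mathbb Ec(Z)\le\sup_x\mathbb Ec(M(x)-x)$ for every lower semicontinuous $c\ge0$.*

*Proof.* Let $X_j$ be uniform on a cube of side $j$. The variables $Z_j=M(X_j)-X_j$ are tight, so a subsequence converges weakly to some $Z$. This limit satisfies the cost bounds.

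For an allowed difference $a$, the law of $M(X_j+a)-X_j$ is within total variation $o(1)$ of that of $Z_j+a$. It therefore converges to the law of $Z+a$. Given $X_j$, the laws of $M(X_j+a)-X_j$ and $Z_j$ satisfy the privacy inequalities. These inequalities survive mixing and weak limits. For DP, this is seen by testing against continuous functions with values in $[0,1]$. ∎

The next lemma removes the tail of a noise law at a small cost.

**Lemma 2.** *Let $F$ be $\Phi_R$ or $\Psi_\lambda$, for any shift set in the unit ball. Let $\beta=\Pr[\|Z\|>t]<1$ and $\Delta>0$. There is a $Z'$ with $\|Z'\|\le t+\Delta$ and $P_{Z'}\le P_Z/(1-\beta)$ such that*
$$
(1-\beta)F(Z')\le F(Z)+160\sqrt\beta/(1+\Delta)^2.
$$

*Proof.* Let $\chi$ take values in $[0,1]$, equal $1$ for $\|z\|\le t$, and vanish for $\|z\|>t+\Delta$. Let $\xi$ be a bit with $\Pr[\xi=1|Z]=\chi(Z)$. Put $\gamma=\Pr[\xi=1]\ge1-\beta$, and let $Z'$ have the law of $Z$ given $\xi=1$.

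Given a shift $A'$ of $Z'$, define a shift $A$ of $Z$ as follows. If $\xi=1$, use the kernel of $A'$. If $\xi=0$, draw from the marginal of $A'$ independently of $Z$. Then $A$ is independent of $\xi$, so
$$
I(A;Z)\le I(A;Z|\xi)=\gamma I(A';Z').
$$
Put $Y=Z+A$. Since $H(\xi|A,Z)=H(\xi|A,Y)$, the chain rule gives
$$
\gamma G(A')\le H(A|Z,\xi)-H(A|Y,\xi)=G(A)+\omega,\qquad\omega:=H(\xi|Y)-H(\xi|Z).
$$
It remains to choose $\chi$ so that $\omega\le160\sqrt\beta/(1+\Delta)^2$ for every $A'$.

If $\Delta\le4$, take $\chi=1_{\{\|z\|\le t\}}$. Then $\omega\le H(\xi)\le2\sqrt\beta$, which suffices.

If $\Delta>4$, put $b=\pi/(2\Delta-4)$ and
$$
\chi(z)=\cos^2\big(b\min\{(\|z\|-t-2)_+,\ \Delta-2\}\big).
$$
Predict $\xi$ from $Y$ using $\tilde\chi(y)=1$ for $\|y\|\le t+1$, and $\tilde\chi(y)=(\chi(y)+b^2)/(1+2b^2)$ otherwise. Then $\omega$ is at most the expected divergence between Bernoulli laws with parameters $\chi(Z)$ and $\tilde\chi(Y)$. This divergence vanishes when $\|Y\|\le t+1$, and so whenever $\|Z\|\le t$.

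In the remaining case, fix a value of the bit. Let $u$ and $u'$ be its probabilities under $\chi(Z)$ and $\chi(Y)$, and put $y=u'+b^2$. Since $|\sqrt u-\sqrt{u'}|\le b$, we have $(u-y)^2\le(2b\sqrt{u'}+b^2)^2\le5b^2y$. Summing
$$
u\log(u/y)\le(u-y)+(u-y)^2/y \tag{8}
$$
over the two values bounds the divergence by $-2b^2+10b^2+\log(1+2b^2)\le10b^2$. Thus $\omega\le10b^2\beta\le160\beta/(1+\Delta)^2$. ∎

The following Plünnecke-type inequality is the main tool.

**Lemma 3.** *Let $\mathcal K$ be a finite nonempty subset of an abelian group, $\pi$ a finitely supported pmf, and $q\in(0,1)$. Let $f$ minimize*
$$
\sum(f*\pi)^q\Big/\sum f^q
$$
*over nonzero $f\ge0$ supported in $\mathcal K$, and let $\mu$ be the minimum. Then every finitely supported $m\ge0$ satisfies*
$$
\sum(f*m*\pi)^q\le\mu\sum(f*m)^q.
$$

*Proof.* Sums over $a$ run over the support of $\pi$. At each $z$ with $f(z)>0$, stationarity gives
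$$
\sum_a\pi(a)\,(f*\pi)(z+a)^{q-1}=\mu f(z)^{q-1}. \tag{9}
$$
Let $F\ge0$ be positive on the support of $f$, and fix $y$ with $(f*\pi)(y)>0$. Then
$$
\frac{(F*\pi)(y)}{(f*\pi)(y)}\ge\sum_{a:\,f(y-a)>0}\frac{\pi(a)f(y-a)}{(f*\pi)(y)}\cdot\frac{F(y-a)}{f(y-a)},
$$
and the weights on the right sum to one. The function $x^{q-1}$ is decreasing and convex. Applying it, using Jensen's inequality, and multiplying by $(f*\pi)(y)^q$ gives
$$
(f*\pi)(y)\,(F*\pi)(y)^{q-1}\le(f*\pi)(y)^{q-1}\sum_{a:\,f(y-a)>0}\pi(a)\,(f^{2-q}F^{q-1})(y-a).
$$
Sum over $y$ and use (9) to obtain
$$
\sum(f*\pi)(F*\pi)^{q-1}\le\mu\sum fF^{q-1}. \tag{10}
$$
The same inequality holds for each translate $T_cf$. Apply it with $F=f*m$ for each $c$ with $m(c)>0$. Multiplying by $m(c)$ and summing over $c$ proves the lemma. ∎

We now turn this inequality into a mechanism.

**Lemma 4.** *Let $\mathcal A$ be a nonempty subset of a lattice $\Lambda$, contained in the unit ball. Let $Z\in\Lambda$ satisfy $\|Z\|\le t$, and put $\psi=\Psi_\lambda^{\mathcal A}(Z)$. For each $\theta>0$ there is a pmf $P$ on $\Lambda$ with*
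$$
\max_{a\in\mathcal A}D_\alpha(T_aP\|P)\le\psi+\theta,\qquad P(\|z\|>t+x)\le e^{-\theta x}\quad(x\ge0).
$$
*There are also pmfs $u$ and $Q$, supported in the balls of radii $t$ and $t+1$, with $\max_{a\in\mathcal A}D_\alpha(T_au\|Q)\le\psi$.*

*Proof.* First let $\alpha<\infty$. Fix a pmf $\pi$ with support $\mathcal A$. Take $f$ and $\mu$ from Lemma 3, with $q=1/\alpha$ and $\mathcal K$ the support of $Z$.

• *Step 1: $(1+\lambda)\log\mu\le\psi$.*

Normalize $u=f^q$ to be a pmf. The exponent conjugate to $\alpha$ is $1+\lambda$. Hölder duality and the finite-dimensional minimax theorem give
$$
\mu=\min_u\sum_y\Big(\sum_a\pi(a)u(y-a)^\alpha\Big)^{1/\alpha}=\max_\varphi\min_{z\in\mathcal K}\sum_a\pi(a)\varphi(z+a,a).
$$
Here $\varphi\ge0$ satisfies $\sum_a\pi(a)\varphi(y,a)^{1+\lambda}\le1$ for each $y$. For an optimal $\varphi$, let $m(z)\ge\mu$ be the last sum in the display, and put
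$$
W(a|z)=\pi(a)\varphi(z+a,a)/m(z),\qquad V(a|y)=\pi(a)\varphi(y,a)^{1+\lambda}.
$$
By (4),
$$
\psi\ge\mathbb E\Big[\log\frac VW-\lambda\log\frac W\pi\Big]=(1+\lambda)\,\mathbb E\log m(Z)\ge(1+\lambda)\log\mu.
$$

• *Step 2: Privacy on average over $\pi$.*

Let $f_\ell=f*\pi^{*\ell}$ and $u_\ell=f_\ell^q/\sum f_\ell^q$. The pmf $u_\ell$ is supported in the ball of radius $t+\ell$. Write
$$
\Gamma_a(P,Q)=\sum_yP(y-a)^\alpha Q(y)^{1-\alpha}=e^{(\alpha-1)D_\alpha(T_aP\|Q)}.
$$
This function is jointly convex and lower semicontinuous. By Lemma 3 and Step 1,
$$
\sum_a\pi(a)\Gamma_a(u_\ell,u_{\ell+1})=\Big(\frac{\sum f_{\ell+1}^q}{\sum f_\ell^q}\Big)^\alpha\le\mu^\alpha\le e^{(\alpha-1)\psi}. \tag{11}
$$
Put $c_\ell=(1-e^{-\theta})e^{-\theta\ell}$ and $P=\sum_{\ell\ge0}c_\ell u_\ell$. This pmf satisfies the tail bound, and $P\ge e^{-\theta}\sum_\ell c_\ell u_{\ell+1}$. Joint convexity therefore gives
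$$
\sum_a\pi(a)\Gamma_a(P,P)\le\Gamma:=e^{(\alpha-1)(\psi+\theta)}.
$$

• *Step 3: Removing $\pi$.*

The pmfs satisfying the tail bound form a compact convex set $\mathcal P$. Hence
$$
\mathcal U=\{x\in\mathbb R^{\mathcal A}:\text{ some }P\in\mathcal P\text{ has }\Gamma_a(P,P)\le x_a\text{ for all }a\}
$$
is nonempty, closed, convex and upward closed, and it lies in the nonnegative orthant. If $(\Gamma,\dots,\Gamma)\notin\mathcal U$, separation gives a pmf $\pi$ with $\inf_{x\in\mathcal U}\pi\cdot x>\Gamma$. Mixing $\pi$ with a little of the uniform pmf preserves this inequality and contradicts Step 2. This proves the first claim. The same argument applied to pairs $(u,Q)$, using (11) with $\ell=0$, proves the second.

For $\alpha=\infty$, note that $\Psi_\lambda\le\Psi_0$ for all $\lambda$. Let $\alpha\to\infty$ and take a limit point of the pmfs above. Monotonicity and lower semicontinuity of $D_\alpha$ give both claims. ∎

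### A.2 Proof of Theorem 1

Let $Z\sim P$, let $A$ be a shift, and let $Q$ be arbitrary. By (3),
$$
I(A;Z+A)\le\mathbb E\,D(P_{Z+A|A}\|Q)\le(1+\lambda)I(A;Z)+\sup_{a\in B}D_\alpha(T_aP\|Q).
$$
Therefore
$$
\Psi_\lambda(Z)\le\sup_{a\in B}D_\alpha(T_aP\|Q). \tag{12}
$$
In particular, the infimum $\psi$ in (a) is at most $C_\alpha(t)$. It is finite, as uniform noise on $tB$ shows.

Choose $Z_j$ with $\|Z_j\|\le t$ and $\Psi_\lambda(Z_j)\to\psi$. Round $Z_j$ to the cubic lattice of side $2^{-j}$, and apply (7) and Lemma 4. The resulting pmfs $P_j,u_j,Q_j$ are tight, so we may take weak limits $P,u,Q$ along a subsequence. Then $u$ is supported in the ball of radius $t$, and $P$ satisfies the tail bound. Lower semicontinuity gives
$$
D_\alpha(T_au\|Q)\le\psi,\qquad D_\alpha(T_aP\|P)\le\psi+\theta
$$
for all dyadic $a\in B$, and then for all $a\in B$ by density. This proves (a) and (b).

For (c), apply Lemma 1 with $c=1_{\{\|z\|>t\}}$. By (12) with $Q=P$, the resulting noise has $\Psi_\lambda(Z)\le\varepsilon$. Lemma 2 and part (a) finish the proof. ∎

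## Appendix B. Proof of Theorem 2: The Optimal Tradeoff

Constants may depend on $\eta$, $p$, $B$ and the norm. We fix $\tau>0$ sufficiently small in terms of these, and write $O_\tau$ when a constant also depends on $\tau$. Terms $o(1)$ tend to zero as $n\to\infty$ and $\delta\to0$, uniformly in $\varepsilon\in[\eta,n/\eta]$.

Choose $\Lambda=h_0\mathbb Z^d$ with $[-h_0,h_0]^d\subset\tau B$. Put $\mathcal A=B\cap\Lambda$ and $k=|\mathcal A|$. Rounding moves a point by at most $\tau$, and
$$
x-x'\in(1-\tau)B\quad\Longrightarrow\quad[x]-[x']\in\mathcal A. \tag{13}
$$

### B.1 Auxiliary Lemmas

We begin with a rough bound on the scale of the noise.

**Lemma 5.** *There is a constant $c>0$ such that $c/\sqrt\rho\le S_p(\rho,R)<\infty$ for all $R$ and all $0<\rho\le2/\eta$.*

*Proof.* Uniform noise on $tB$ has $\Phi_\infty\le d\log(1+1/t)$, which gives finiteness.

For the lower bound, let $Z\sim P$ have $\Phi_0(Z)\le\rho$ and $m=\mathbb E|Z|<\infty$. Fix a nonzero $b\in B$. Take $A$ independent of $Z$ and uniform on $\ell$ equally spaced points of the segment $[0,b]$. If $m<|b|/(8\ell)$, then $A$ can be decoded from $Z+A$ with error probability at most $1/4$. Fano's inequality gives $\rho\ge\frac34\log\ell-\log2$, which fails for a large constant $\ell$. So $m$ is bounded below by a positive constant.

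Next take $A$ independent and uniform on $\{0,b\}$. Divergence dominates squared Hellinger distance, so the Hellinger distance from $P$ to $T_bP$ is at most $2\sqrt\rho$. The distance to $T_{\ell b}P$ is then at most $2\ell\sqrt\rho$. For $\ell=\lceil8m/|b|\rceil=O(m)$, Markov's inequality shows that the total variation distance is at least $1/2$. Hence $m\sqrt\rho$ is bounded below. ∎

The next lemma lets us work with a bounded cost. Define
$$
\zeta(z)=\min\{|z|/r,K\}^p\quad(p<\infty),\qquad\zeta(z)=K\,1_{\{|z|>r\}}\quad(p=\infty).
$$

**Lemma 6.** *There is a $K=O_\tau(1)$ with the following property, for either shift set $B$ or $\mathcal A$. If $r\ge c/(2\sqrt\rho)$ and $\mathbb E\zeta(Z)\le1+\tau$, then some $Z'$ with $P_{Z'}\ll P_Z$ satisfies*
$$
|Z'|\le(K+1)r,\qquad\|Z'\|_{L^p}\le(1+\tau)^3r,\qquad\Phi_R(Z')\le(1+\tau)(\Phi_R(Z)+\tau\rho).
$$

*Proof.* Apply Lemma 2 with $\Delta=\tau r$. Take $t=Kr$ if $p<\infty$, and $t=r$ if $p=\infty$. In both cases $\beta\le2/K$. For large $K$ we have $1/(1-\beta)\le1+\tau$ and $160\sqrt\beta/(\tau r)^2\le\tau\rho$. For finite $p$, the moment bound follows from $|Z'|\le(1+\tau)\min\{|Z'|,Kr\}$ and $P_{Z'}\le(1+\tau)P_Z$. For $p=\infty$ it is immediate. ∎

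Lattice noise can be converted back to continuous noise.

**Lemma 7.** *Let $Z\in\Lambda$ have finite support, and let $U$ be independent and uniform on the cell of $0$. Then $\Phi_R\big((Z+U)/(1-\tau)\big)\le\Phi_R^{\mathcal A}(Z)$.*

*Proof.* By scaling, it suffices to consider a shift $A\in(1-\tau)B$ of $Z+U$. Put $A'=[U+A]$, which lies in $\mathcal A$ by (13). Since $[Z+U+A]=Z+A'$,
$$
h(Z+U+A)-h(Z+U)\le H(Z+A')-H(Z).
$$
Also $I(A';Z)\le I(A;Z|U)\le I(A;Z+U)$, because $Z+U$ determines $(Z,U)$. ∎

The last lemma shows that adaptivity costs only a constant factor in $\delta$. A *causal rule* is a map $a(z)$ whose $i$th entry lies in $\mathcal A$ and depends only on $z^{i-1}=(z_1,\dots,z_{i-1})$.

**Lemma 8.** *Let $P$ be an exchangeable pmf on $\Lambda^N$ with $\sum_z(P(z)-e^\varepsilon P(z+a))_+\le\delta$ for all $a\in\mathcal A^N$. Let $m\ge1$ be an integer with $n+km\le N$. Then the marginal $P_n$ of the first $n$ coordinates satisfies, for every causal rule,*
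$$
\sum_z\big(P_n(z)-e^\varepsilon P_n(z+a(z))\big)_+\le(N/m+1)^k\,\delta.
$$

*Proof.* Extend the rule causally to $N$ steps so that each nonzero letter is used a multiple of $m$ times, filling the remaining steps with $0$. At most $(N/m+1)^k$ vectors of letter counts can occur.

Fix one count vector, and let $a^*$ be the sorted word with those counts. For each $z$ producing these counts, sort the pairs $(a_i(z),z_i)$ by their first entries, keeping the original order within each letter. Call the result $(a^*,z^*)$. The map $z\mapsto z^*$ is injective. To invert it, run the rule and at each step read the next unused entry from the block of the requested letter.

By exchangeability, $P(z)=P(z^*)$ and $P(z+a(z))=P(z^*+a^*)$. So each count vector contributes at most $\delta$ to the $N$-step sum.

Finally, for fixed $z^n$, the map $z\mapsto z+a(z)$ is a bijection on the last $N-n$ coordinates. Summing out these coordinates inside the positive part can only decrease the total. ∎

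### B.2 The Upper Bound

Put $\rho=\varepsilon/n$ and $s=S_p((1-\eta)\rho,R)$. By Lemma 5, $s$ is bounded below and $\varepsilon s\ge c\sqrt{n\varepsilon}\to\infty$.

• *Step 1: A single-letter noise.*

Choose $Z$ with $\|Z\|_{L^p}\le r:=(1+\tau)s$ and $\Phi_R(Z)\le(1-\eta)\rho$. Apply Lemma 6 and round. By (7), this gives $Z_0\in\Lambda$ with
$$
|Z_0|=O_\tau(s),\qquad\|Z_0\|_{L^p}\le(1+O(\tau))s,\qquad\Phi_R^{\mathcal A}(Z_0)\le(1-\eta+O(\tau))\rho.
$$
By (5), choose $\lambda$ so that $\psi:=\Psi_\lambda^{\mathcal A}(Z_0)$ satisfies $\psi+\lambda R=\Phi_R^{\mathcal A}(Z_0)$.

• *Step 2: A Rényi-private noise vector.*

Let $N=\lceil(1+\tau)n\rceil$, and let $Z^N$ consist of independent copies of $Z_0$. For any shift $A^N$,
$$
H(Z^N+A^N)\le\sum_iH(Z_i+A_i),\qquad I(A^N;Z^N)\ge\sum_iI(A_i;Z_i).
$$
Hence $\Psi_\lambda^{\mathcal A^N}(Z^N)\le N\psi$. For some $t=(1+O(\tau))s$, we have $\|Z^N\|_p\le t$ with probability $1-o(1)$. This follows from Chebyshev's inequality for finite $p$, and holds surely for $p=\infty$.

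The set $\mathcal A^N$ lies in the unit ball of $\|\cdot\|_p$. Apply Lemma 2 with $\Delta=\tau s$, and then Lemma 4 with $\theta=\tau\varepsilon$. We obtain a pmf $P$ on $\Lambda^N$ with
$$
\max_{a\in\mathcal A^N}D_\alpha(T_aP\|P)\le(1+o(1))N\psi+2\tau\varepsilon,
$$
$$
\mathbb E_P\|z\|_p\le t+\tau s+\frac1{\tau\varepsilon}\le(1+O(\tau))s.
$$
Averaging over coordinate permutations makes $P$ exchangeable and preserves both bounds.

• *Step 3: The mechanism.*

Take $m=\lfloor\tau n/k\rfloor$ and $\delta_1=\delta/(N/m+1)^k$. The denominator is $O_\tau(1)$, so $\lambda\log(1/\delta_1)=(1+o(1))\lambda nR$. Thus $P$ is $(\varepsilon_1,\delta_1)$-DP for shifts in $\mathcal A^N$, where
$$
\varepsilon_1\le(1+\tau+o(1))\,n(\psi+\lambda R)+2\tau\varepsilon\le(1-\eta+O(\tau))\varepsilon\le\varepsilon.
$$

Draw $Z\sim P$ and answer the $i$th query with
$$
\big([(1-\tau)x_i]+Z_i\big)/(1-\tau).
$$
Fix a deterministic analyst and two neighboring datasets. By (13), the differences between the rounded answers form a causal rule $a$. A transcript produced by noise $z$ on the first dataset is produced by noise $z+a(z)$ on the second. Lemma 8 therefore gives $(\varepsilon,\delta)$-DP, and randomized analysts follow by mixing. The expected error is at most $(1+O(\tau))s\le(1+\eta)s$. ∎

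### B.3 The Lower Bound

Put $\rho=\varepsilon/n$ and $s=S_p((1+\eta)\rho,R)$. Again $s$ is bounded below and $\varepsilon s\to\infty$. Suppose that an $(\varepsilon,\delta)$-DP mechanism has error at most $(1-\eta)s$.

Let $R'=\min\{R,\log k\}$ and $L=nR'$. Then $L\to\infty$ and $\delta\le e^{-L}$. Also $\Phi_{R'}^{\mathcal A}=\Phi_R^{\mathcal A}$, since a shift in $\mathcal A$ has entropy at most $\log k$.

• *Step 1: Regularizing the noise.*

Apply Lemma 1, round, and permute the coordinates at random. This gives an exchangeable pmf $P_0$ on $\Lambda^n$ that is $(\varepsilon,\delta)$-DP for shifts in $\mathcal A^n$ and has $\mathbb E\|Z\|_p\le(1-3\eta/4)s$. Put $t=(1-\eta/2)s$ and
$$
P(z)=\gamma^{-1}P_0(z)\exp\big(-\tau\varepsilon(\|z\|_p-t)_+\big),
$$
where $\gamma$ normalizes. Markov's inequality gives $\gamma\ge\eta/4$. A shift changes the exponential factor by a ratio of at most $e^{\tau\varepsilon}$. Hence $P$ is $((1+\tau)\varepsilon,4\delta/\eta)$-DP. With $r=(1-\eta/4)s$,
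$$
P(\|z\|_p>r)\le(4/\eta)e^{-\tau\eta\varepsilon s/4}=o(1). \tag{14}
$$

Let $n'=\lfloor(1-\tau)n\rfloor$, and let $P'$ be the marginal of the first $n'$ coordinates. Randomized causal rules are mixtures of deterministic ones. So Lemma 8, with $m=\lfloor\tau n/k\rfloor$, shows that any kernels $\pi_i$ on $\mathcal A$ satisfy
$$
\sum_{z,a}\ \prod_{i\le n'}\pi_i(a_i|z^{i-1},a^{i-1})\,\big(P'(z)-e^{(1+\tau)\varepsilon}P'(z+a)\big)_+=O_\tau(e^{-L}). \tag{15}
$$

• *Step 2: Most conditional laws admit a large gain.*

Let $Z\sim P$, and let $\nu_i$ be the conditional law of $Z_i$ given $Z^{i-1}$. We claim that, uniformly in $i\le n'$,
$$
\Pr\big[\Phi_R^{\mathcal A}(\nu_i)\ge(1+\eta/2)\rho\big]=1-o(1). \tag{16}
$$
Take $\zeta$ from Lemma 6. By exchangeability, $\int\zeta\,d\nu_i$ is the conditional expectation, given $Z^{i-1}$, of the average of $\zeta(Z_i),\dots,\zeta(Z_n)$. This average has at least $\tau n$ bounded terms. By the variance bound for sampling without replacement, it differs from the average over all $n$ coordinates by $o(1)$ in $L^1$. The full average is at most $1$ when $\|Z\|_p\le r$. By (14) and Jensen's inequality, $\mathbb E(\int\zeta\,d\nu_i-1)_+=o(1)$.

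Thus $\int\zeta\,d\nu_i\le1+\tau$ with probability $1-o(1)$. On this event, Lemmas 6 and 7 produce a random vector $\tilde Z$ with
$$
\|\tilde Z\|_{L^p}\le\frac{(1+\tau)^3r+\tau}{1-\tau}<s,\qquad\Phi_R(\tilde Z)\le(1+\tau)\big(\Phi_R^{\mathcal A}(\nu_i)+\tau\rho\big).
$$
The definition of $s$ forces $\Phi_R(\tilde Z)>(1+\eta)\rho$. This proves (16).

• *Step 3: A sequential shift.*

For each history, choose a shift of $\nu_i$ in $\mathcal A$ with information at most $R'$ and gain at least $(1-\tau)\Phi_R^{\mathcal A}(\nu_i)$. Mix its kernel with the uniform pmf on $\mathcal A$, giving the latter weight $\tau$. The resulting kernel $W_i$ satisfies $W_i\ge\tau/k$. Its information is at most $(1-\tau)R'$, and its gain is at least $(1-\tau)^2\Phi_R^{\mathcal A}(\nu_i)$. Let $\pi_i$ be the corresponding marginal of the shift, and $V_i$ its posterior given the shifted value.

For $i\le n'$, draw $A_i\sim W_i(\cdot|Z_i)$ with fresh randomness. The law of $Z_i$ given $(Z^{i-1},A^{i-1})$ is still $\nu_i$. Define
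$$
j_i=\log\frac{W_i(A_i|Z_i)}{\pi_i(A_i)},\qquad g_i=\log\frac{V_i(A_i|Z_i+A_i)}{W_i(A_i|Z_i)}.
$$
Their conditional means are the information and the gain of $W_i$. Both variables are at most $\log(k/\tau)$.

Stop after the first step at which the running sum of the $j_i$ exceeds $(1-\tau/2)L$, or that of the $g_i$ exceeds $2\varepsilon+L$. At later steps let $W_i,V_i,\pi_i$ be the point mass at $0$, so that $j_i=g_i=0$. The totals $j$ and $g$ then satisfy
$$
j\le(1-\tau/2)L+O_\tau(1),\qquad g\le2\varepsilon+L+O_\tau(1). \tag{17}
$$

• *Step 4: Privacy bounds the total gain.*

From now on, $Z$ and $A$ denote the first $n'$ coordinates. Let
$$
\mathcal B=\{P'(Z)>e^{(1+2\tau)\varepsilon}P'(Z+A)\}.
$$
On $\mathcal B$, the positive part in (15) is at least $(1-e^{-\tau\eta})P'(z)$. The joint pmf of $(Z,A)$ is $e^jP'(z)\prod_i\pi_i$. So (15) and (17) give
$$
\Pr[\mathcal B]=O_\tau(e^{-\tau L/2}).
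$$

Substitute $y=z+a$. The kernel $V_i$ is determined by $(y^{i-1},a^{i-1})$, so summing successively over $a_{n'},\dots,a_1$ gives
$$
\mathbb E\Big[e^g\,\frac{P'(Z+A)}{P'(Z)}\Big]\le\sum_yP'(y)\sum_a\prod_iV_i(a_i|y_i)\le1.
$$
Consequently,
$$
\mathbb E\big[e^{g-(1+2\tau)\varepsilon}\,1_{\mathcal B^c}\big]\le1. \tag{18}
$$
Using $x\le e^x-1$ outside $\mathcal B$ and (17) on $\mathcal B$, we obtain
$$
\mathbb Eg\le(1+2\tau)\varepsilon+\Pr[\mathcal B]\,(2\varepsilon+L+O_\tau(1))=(1+2\tau+o(1))\varepsilon. \tag{19}
$$

• *Step 5: The total gain is too large.*

By (18), $\Pr[g>2\varepsilon+L]\le\Pr[\mathcal B]+e^{-L}=o(1)$.

On $[0,k/\tau]$ we have $x\log^2x\le O_\tau(1)(x\log x-x+1)$. Apply this with $x=W_i/\pi_i$ and integrate against $\nu_i\times\pi_i$. The conditional second moment of $j_i$ is therefore $O_\tau(R')$. The conditional means of the $j_i$ sum to at most $(1-\tau)L$. Chebyshev's inequality for the centered martingale gives $\Pr[j>(1-\tau/2)L]=O_\tau(1/L)$.

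Hence the stopping rule is triggered with probability $o(1)$. Every $g_i$ has nonnegative conditional mean, so (16) yields
$$
\mathbb Eg\ge n'(1-o(1))(1-\tau)^2(1+\eta/2)\rho=\big((1-\tau)^3(1+\eta/2)-o(1)\big)\varepsilon.
$$
For small $\tau$, this contradicts (19). ∎

## Appendix C. Proof of Theorem 3: The Leading Constant

By Theorem 2, it suffices to show that $\rho S_p(\rho,R)\to\kappa_p(R)$ as $\rho\to0$.

• *Step 1: The lower bound.*

Suppose $\rho_j\to0$, $\Phi_R(Z_j)\le\rho_j$, and $X_j=\rho_jZ_j$ has $\|X_j\|_{L^p}\le\kappa'$. Pass to a subsequence with weak limit $X$, so that $\|X\|_{L^p}\le\kappa'$.

Take $v\in\mathcal V$ with $\sup|v|<1$ and $\mathbb E\iota(v(X))<R$. Let $A=\pm1$ have conditional probabilities $(1\pm v(X_j))/2$. For large $j$, $I(A;Z_j)\le\mathbb E\iota(v(X_j))\le R$. By (4),
$$
\rho_j\ge G(A)\ge\mathbb E\log\frac{1+Av(X_j+\rho_jA)}{1+Av(X_j)}=\rho_j\,\mathbb Ev'(X_j)+o(\rho_j).
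$$
So $\mathbb Ev'(X)\le1$. Multiplying a general feasible $v$ by $1-\tau$ and letting $\tau\to0$ gives $J_R(X)\le1$. Hence $\kappa'\ge\kappa_p(R)$.

• *Step 2: Smoothing.*

The functional $J_R$ behaves as follows under four operations.

- Dilation by $t>0$ divides it by $t$.
- Multiplication by an independent uniform sign does not increase it. For a symmetric law, $v$ may be replaced by its odd part, after which $v'$ and $\iota(v)$ are even.
- Adding an independent variable $Y$ does not increase it. Use the test function $\mathbb Ev(\cdot+Y)$ and convexity of $\iota$.
- Reweighting the law by a smooth cutoff $0\le\chi\le1$ gives a value at most $(J_R(X)+\sup|\chi'|)/\mathbb E\chi(X)$. Use the test function $\chi v$ and $\iota(\chi v)\le\chi\,\iota(v)$.

So for every $\kappa'>\kappa_p(R)$, there is an $X$ with $\|X\|_{L^p}<\kappa'$ and $J_R(X)<1$ whose density $f$ is even, smooth and compactly supported.

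• *Step 3: The upper bound.*

Let $A$ be a shift of $X/\rho$ with $I(A;X)\le R$. Bound $h(X+\rho A)$ by its cross-entropy against the density proportional to $f+\rho^2$ on a fixed large interval. Since $(f')^2\le2f\sup|f''|$, the function $\sqrt f$ is Lipschitz. With $u=f(x)$ and $y=f(x+\rho a)+\rho^2$, we therefore have
$$
(u-y)^2/y=O(\rho^2),\qquad u-y=-\rho af'(x)+O(\rho^2).
$$
Let $v$ be the odd part of $x\mapsto\mathbb E[A|X=x]$. Because $f'$ is odd, (8) gives, uniformly in $A$,
$$
G(A)=h(X+\rho A)-h(X)\le-\rho\int vf'+O(\rho^2). \tag{20}
$$

Let $m(t)=\mathbb Ee^{tA}$, so that $\sqrt{m(t)m(-t)}\le\cosh t$. For bounded odd $\phi$, the variational formula for divergence and the symmetry of $X$ give
$$
\mathbb E[v(X)\phi(X)]=\mathbb E[A\phi(X)]\le I(A;X)+\mathbb E\log m(\phi(X))\le R+\mathbb E\log\cosh\phi(X).
$$
The convex conjugate of $\log\cosh$ is $\iota$, so $\mathbb E\iota(v(X))\le R$.

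Approximate $(1-\tau)v$ almost everywhere by members of $\mathcal V$, integrate by parts, and let $\tau\to0$. This gives $-\int vf'\le J_R(X)<1$. By (20), $\Phi_R(X/\rho)\le\rho$ for small $\rho$. Hence $\rho S_p(\rho,R)<\kappa'$. ∎

## Appendix D. Proof of Theorem 4: The Phase Transition

By dilation, $\kappa_p(R)$ is the infimum of $\|X\|_{L^p}J_R(X)$ over $X$ for which both factors are finite.

• *Step 1: An upper bound on $J_R$.*

Let $w$ be an odd increasing $C^1$ bijection of $[-1,1]$ such that $\iota'(w)=\operatorname{artanh}w$ is integrable. For $t\ge0$, let $X_t$ have the even density
$$
f_t(x)\propto\exp\Big(-t\int_0^x\iota'(w(y))\,dy\Big),\qquad|x|\le1.
$$
For $v\in\mathcal V$, integration by parts gives
$$
\mathbb E(v-w)'(X_t)=f_t(1)\big(v(1)-v(-1)-2\big)+t\,\mathbb E\big[\big((v-w)\,\iota'(w)\big)(X_t)\big].
$$
The boundary term is nonpositive, and $(v-w)\iota'(w)\le\iota(v)-\iota(w)$ by convexity. Therefore
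$$
J_R(X_t)\le\mathbb Ew'(X_t)+t\big(R-\mathbb E\iota(w(X_t))\big). \tag{21}
$$

• *Step 2: Finite $p$, upper bound.*

Take $w=w_p$, whose derivative is $\frac{p+1}p(1-|x|^p)$. The singularities of $\iota'(w_p)$ at $\pm1$ are logarithmic, so Step 1 applies. With $m_t=\mathbb E|X_t|^p$, (21) gives
$$
\|X_t\|_{L^p}J_R(X_t)\le\tfrac{p+1}p\,m_t^{1/p}(1-m_t)+t\,m_t^{1/p}\big(R-\mathbb E\iota(w_p(X_t))\big).
$$
The first term is at most $(p+1)^{-1/p}$, its value at $m_t=1/(p+1)$. Taking $t=0$ shows that $\kappa_p(R)\le(p+1)^{-1/p}$ for all $R$. As $t\to0$, we have $\mathbb E\iota(w_p(X_t))\to R_p$. If $R<R_p$, the second term is therefore negative for small $t>0$, and the inequality is strict.

• *Step 3: Finite $p$, lower bound.*

Let $R\ge R_p$ and $X\in L^p$. Adding an arbitrarily small Gaussian does not increase $J_R$. We may thus assume that $X$ has a positive density $f$, with $f$ and $f'$ bounded.

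Put $F(x)=2\Pr[X\le x]-1$, so that $U=F(X)$ is uniform on $[-1,1]$. The function $v=w_p\circ F$ lies in $\mathcal V$ and has $\mathbb E\iota(v(X))=R_p$. By Cauchy–Schwarz,
$$
1=\Big(\int w_p'(F)f\Big)^2\le\int w_p'(F)f^2\cdot\int w_p'(F)\le\tfrac12J_R(X)\int w_p'(F).
$$
Now integrate by parts. The boundary terms vanish because $\mathbb E|X|<\infty$. Hölder's inequality gives
$$
\int w_p'(F)=2(p+1)\,\mathbb E\big[X\operatorname{sgn}(U)|U|^{p-1}\big]\le2(p+1)^{1/p}\|X\|_{L^p}.
$$
Hence $\|X\|_{L^p}J_R(X)\ge(p+1)^{-1/p}$.

• *Step 4: The case $p=\infty$.*

For $b\ge0$, let $c_b=\int_0^1dv/(1+b\iota(v))$. Define $v_b$ on $[-1,1]$ by
$$
\int_0^{v_b(x)}\frac{dv}{1+b\iota(v)}=c_bx,\qquad\text{so that}\qquad v_b'=c_b\big(1+b\iota(v_b)\big).
$$
Taking $w=v_b$ and $t=bc_b$ in (21) gives $\kappa_\infty(R)\le c_b(1+bR)$.

Conversely, let $\|X\|_{L^\infty}<1$. Each $v_b$ agrees with a member of $\mathcal V$ near the support of $X$. The function $b\mapsto\mathbb E\iota(v_b(X))$ is continuous. It tends to $0$ as $b\to\infty$, because the probability density proportional to $1/(1+b\iota)$ concentrates at $0$.

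If $\mathbb E\iota(v_0(X))\le R$, then $J_R(X)\ge1=c_0$. Otherwise, some $b$ has $\mathbb E\iota(v_b(X))=R$, and then $J_R(X)\ge c_b(1+bR)$. Dilation now proves (6).

Finally, Jensen's inequality gives $c_b\ge1/(1+bR_\infty)$. So the infimum in (6) equals $1$ when $R\ge R_\infty$. When $R<R_\infty$, the derivative of $c_b(1+bR)$ at $b=0$ is $R-R_\infty<0$, and the infimum is less than $1$. ∎
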